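# A SHARP OVERLAP THRESHOLD FOR FINITE MIXTURES OF NONPARAMETRIC SYMMETRIC DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixtures of any finite number of symmetric distributions are studied, each component having its own unknown shape. For supports in given balls of $\mathbb R^d$, a critical size of the balls is characterized. Below it, the weights have an explicit unbiased estimator with uniform rate $n^{-1/2}$; above it, they are not identifiable. A second threshold plays the same role for the components. On the line the thresholds coincide, and a necessary and sufficient condition for identifiability is obtained for intervals with rationally independent endpoints. Under this condition, twice continuously differentiable concave components with distinguishable edges are estimated without knowing their number or their supports. For concentrated sub-Gaussian components with unknown centers in a compact set, the critical radius gives the exact exponent of the minimax error.

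**Résumé.** On étudie les mélanges d'un nombre fini de lois symétriques de formes inconnues. Pour des supports contenus dans des boules données, les poids sont estimables à la vitesse paramétrique en deçà d'une taille critique et ne sont pas identifiables au-delà. Un critère exact est obtenu pour des intervalles d'extrémités rationnellement indépendantes. Les supports inconnus sont traités sous des conditions de bord ou de concentration.

Mathematics Subject Classification. 62G05, 62G20, 62H30, 37E05.

Keywords and phrases. Mixture models, symmetric distributions, identifiability, minimax risk, systems of isometries.

## 1. Introduction

Let $X_1,\dots,X_n$ be an i.i.d. sample from a distribution $P=\sum_{j=1}^p\lambda_jF_j$ on $\mathbb R^d$, where $F_j$ is symmetric about a point $c_j$. No relation between the shapes of $F_1,\dots,F_p$ is assumed. When the supports are disjoint and known, the observations can be classified without error. The question is how far the supports may overlap before the weights and the components are lost.

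Pons [16] studies tests in mixtures of symmetric concave densities, with identifiability as a hypothesis. For two components with different supports, she builds estimators from the region where a single component is present and from the symmetry, and she requires a learning sample when both supports are unknown. The classical identifiability theorems for symmetric mixtures assume either that all components have the same shape, with $p=2$ or $p=3$ [5,6,13], or that $p=2$ and one component is known [4]. Arbitrary $p$ and different shapes are allowed in [1,2], without symmetry but under sufficient conditions of separation.

Here the question is answered for every $p$ through two indices $M\le N$, possibly infinite, which depend only on the centers and the compact supports. They measure the paths obtained by reflecting a point repeatedly about the center of a support that contains it. If $M$ is finite, the weights are estimated without bias and with error at most $Mn^{-1/2}$. If $N$ is finite, the components are given by a finite inversion formula (Th. 2.2). If an index is infinite, the corresponding parameters are not identifiable once the supports are enlarged, however slightly (Th. 2.3). For balls this gives sharp thresholds, which can lie far beyond separation: three intervals of equal radius, whose centers $c_1<c_2<c_3$ have incommensurable spacings, have critical radius $c_3-c_1$.

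On the line no enlargement is needed if the endpoints are rationally independent. Identifiability of the weights, identifiability of the components and estimation at rate $n^{-1/2}$ are then all equivalent to $N<\infty$ (Th. 2.7). An example with four components shows that the arithmetic condition cannot be removed (Prop. 2.8).

Section 3 deals with unknown supports. For $C^2$ concave densities with distinct endpoints, distinct behavior at the edges and $N<\infty$, the components are estimated at rate $n^{-2/5}$ without a learning sample (Th. 3.1). For unknown centers in a compact set, weights bounded below and sub-Gaussian components of small scale $\tau$, the minimax error is of order $n^{-1/2}+\exp\{-(\rho^2+o(1))/2\tau^2\}$ when the least critical radius $\rho$ is finite (Th. 3.2).

Several tools come from other fields. Alternating sums along paths are analogous to the lightning bolts of approximation theory [15]. The construction of $\psi$ in Theorem 2.2 follows the Gottschalk–Hedlund argument [12], and the proof of Theorem 2.3 uses the derivative formula for box splines [7]. On the line the reflections form a system of isometries in the sense of [11,14]. Lemma 2.6 is a version of the identity for independent generators in that theory, and Theorem 2.7 is modelled on the relation between rational rank and simplicial actions in [10]. Proposition 2.8 uses the Arnoux–Rauzy induction [3] at the self-similar point of the Rauzy gasket [9]. Exceptional behavior confined to a single critical level is also known in Novikov's problem [8]. Everything needed from these works is proved below. Standard results on empirical processes and two-point lower bounds are taken from [17,18].

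## 2. Mixture models with given supports

Let $\sigma_j(x)=2c_j-x$. A *configuration* $S$ consists of centers $c_1,\dots,c_p$ and nonempty compact sets $S_j=\sigma_jS_j$. Replacing each $S_j$ by its closed $\varepsilon$-neighborhood gives $S^\varepsilon$.

The model $\mathcal H(S)$ is the set of $H=(H_1,\dots,H_p)$, where $H_j$ is a nonnegative $\sigma_j$-invariant measure on $S_j$ and $P=\sum_jH_j$ is a probability. Thus $H_j=\lambda_jF_j$, and $\lambda_j=0$ is allowed. We write $Qu=\int u\,dQ$, $\widehat P_n$ for the empirical measure, $e_1,\dots,e_p$ for the canonical basis of $\mathbb R^p$, and $\|v\|=\max_j|v_j|$ for a $p$-tuple of numbers or vectors.

A *null relation* on $S$ is a $p$-tuple of integrable functions $u_j=u_j\circ\sigma_j$, vanishing outside $S_j$, such that $\sum_ju_j=0$ a.e. Its *mass* is the vector $(\int u_j)_j$. Adding a null relation to the components leaves $P$ unchanged and adds its mass to $\lambda$.

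A *chain* of length $m\ge0$ is given by a point $x_0$ and a word $j_1\cdots j_m$ such that the points $x_i=\sigma_{j_i}x_{i-1}$ satisfy $x_{i-1}\in S_{j_i}$ for $1\le i\le m$. It is *reduced* if consecutive letters differ. Its *balance* is
$$\nu=e_{j_1}-e_{j_2}+\dots+(-1)^{m-1}e_{j_m}\in\mathbb Z^p .$$
The two indices are
$$M(S)=\sup\{\|\nu\|:\ \nu\text{ is the balance of a chain}\},\qquad N(S)=\sup\{\text{lengths of reduced chains}\}.$$
The coordinates of $\nu$ sum to $0$ if $m$ is even and to $1$ if $m$ is odd. With $\nu\cdot c=\sum_j\nu_jc_j$, induction gives
$$x_m=\gamma_\nu(x_0),\qquad \gamma_\nu(x)=(-1)^m(x-2\,\nu\cdot c),\tag{2.1}$$
and $\gamma_\nu$ depends only on $\nu$.

Let $\nu^i$ be the balance of the first $i$ steps. The subchain from $x_i$ to $x_k$ has balance $(-1)^i(\nu^k-\nu^i)$. If $\nu^i=\nu^k$, then $k-i$ is even, $x_i=x_k$, and this subchain can be deleted without changing $\nu$. Hence $1\le M\le N$. If $M<\infty$, it also follows that every balance attainable from $x_0$ is attained in at most $(2M+1)^p$ steps.

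### 2.1. Estimation of the weights and components

**Lemma 2.1.** *If $M(S)<\infty$, there is $\varepsilon>0$ such that $M(S')\le M(S)$ for every configuration $S'$ with $\|c'-c\|\le\varepsilon$ and $S'_j\subset S_j^\varepsilon$. The same holds for $N$.*

*Proof.* Let $M=M(S)$. A shortest chain of $S'$ with $\|\nu\|>M$ has distinct partial balances, so its length is at most $(2M+1)^p$. If such chains existed for arbitrarily small $\varepsilon$, one word would occur along a sequence $\varepsilon\to0$. A limit point of the starting points would then give a chain of $S$ with that word, which is impossible. For $N$, use the reduced words of length $N(S)+1$. □

Define the minimax risk for the weights by
$$\mathcal R_n(S)=\inf_{\widehat\lambda}\sup_{\mathcal H(S)}\max_k\mathbb E|\widehat\lambda_k-\lambda_k|.$$
When $N=N(S)<\infty$, define
$$R_ju(x)=\sum_{j_m=j}(-1)^{m-1}u(x_m),\qquad T_ju(x)=\sum_{j_1=j}(-1)^{m-1}u(x_m).$$
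The sums run over the reduced chains of length $m\ge1$ starting at $x$, with prescribed last or first letter. They involve at most $p^N$ words. For each word the admissible starting points form a compact set, and $x\mapsto x_m$ is an isometry. Both operators therefore have norm at most $p^N$ on every $L_q$, $1\le q\le\infty$. Reversing the chains shows that they are adjoint.

**Theorem 2.2.** *Let $S$ be any configuration.*

*(a) If $M=M(S)<\infty$, there is a Borel function $\psi:\mathbb R^d\to\mathbb Z^p$ with $\|\psi\|\le M$ such that $\widehat\lambda=\widehat P_n\psi$ is unbiased for $\lambda$ throughout $\mathcal H(S)$.*

*(b) For $M$ finite or infinite, $\sup_n n^{1/2}\mathcal R_n(S)\le M$ and $\liminf_n n^{1/2}\mathcal R_n(S)\ge(M-1)/16$.*

*(c) If $N(S)<\infty$, then $H_ju=P(R_ju)$ for every bounded Borel $u$. If $P$ has density $g$, then $H_j$ has density $T_jg$. The estimators $\widehat H_j(t)=\widehat P_n(R_j1_{]-\infty,t]})$ of the distribution functions are unbiased, and $n^{1/2}(\widehat H_j-H_j)_j$ converges weakly in the uniform norm to a centered Gaussian process.*

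*Proof.* (a) Let $V(x)$ be the set of balances of the chains starting at $x$; it contains $0$. Put
$$\psi_k(x)=\max_{\nu\in V(x)}\nu_k+\min_{\nu\in V(x)}\nu_k.$$
This function is determined by finitely many words, so it is Borel, and $|\psi_k|\le M$. If $x\in S_j$, prefixing the letter $j$ gives $e_j-V(\sigma_jx)\subset V(x)$. Exchanging $x$ and $\sigma_jx$ gives equality. Hence
$$\psi(x)+\psi(\sigma_jx)=2e_j,\qquad x\in S_j.\tag{2.2}$$
By symmetry $H_j\psi=\lambda_je_j$, and so $P\psi=\lambda$.

(b) The upper bound follows from (a). For the lower bound, fix a chain of even length $m\ge2$ and balance $\nu$. The measure $D_i=\delta_{x_{i-1}}+\delta_{x_i}$ is $\sigma_{j_i}$-invariant. For $s=1/(8n^{1/2})$ and $n$ so large that $ms\le1/4$, set
$$H_j^\pm=\frac{1-2ms}{4}\big(1_{\{j=j_1\}}D_1+1_{\{j=j_m\}}D_m\big)+s\sum_{i:\,j_i=j}\big(1\pm(-1)^{i-1}\big)D_i .$$
Then $H^\pm\in\mathcal H(S)$, $P^+-P^-=2s(\delta_{x_0}-\delta_{x_m})$ and $\lambda^+-\lambda^-=4s\nu$. Both $x_0$ and $x_m$ have mass at least $1/8$, so $\chi^2(P^+,P^-)\le64s^2=1/n$. By Pinsker's inequality, the laws of the two samples are within $2^{-1/2}$ in total variation. The two-point bound gives
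$$\mathcal R_n(S)\ge2s\|\nu\|(1-2^{-1/2})\ge\|\nu\|/(16n^{1/2}).$$
Deleting the last step of an odd chain changes $\|\nu\|$ by at most one, which proves (b).

(c) Let $B_k(x)$ be the part of the sum $R_ju(x)$ coming from the chains with first letter $k$. For $x\in S_k$,
$$B_k(x)=1_{\{j=k\}}u(\sigma_kx)-R_ju(\sigma_kx)+B_k(\sigma_kx).$$
Integration with respect to $H_k$ gives $H_k(R_ju)=1_{\{j=k\}}H_ku$. Summing over $k$ proves the formula, and its adjoint form gives the density. Each function $R_j1_{]-\infty,t]}$ is a signed sum of a fixed number of indicators of orthants intersected with fixed sets. These functions therefore form a Donsker class. □

**Remark 1.** The identities in (a) and (c) also hold for signed components. So every null relation has mass zero if $M<\infty$, and is zero if $N<\infty$.

**Remark 2.** If $M<\infty$, the absence of the $k$th component can be tested by rejecting $\lambda_k=0$ when $\widehat\lambda_k>M\{2\log(1/\alpha)/n\}^{1/2}$. By Hoeffding's inequality the level is at most $\alpha$ for every $n$. The power tends to one when $n^{1/2}\lambda_k\to\infty$, uniformly in all the shapes.

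### 2.2. Loss of identifiability

**Theorem 2.3.** *Let $S$ be any configuration and $\varepsilon>0$.*

*(a) If $M(S)=\infty$, there is a $C^\infty$ null relation on $S^\varepsilon$ with nonzero mass.*

*(b) If $N(S)=\infty$, there is a nonzero $C^\infty$ null relation on $S^\varepsilon$.*

*Proof.* Consider a chain of even length $m$ and balance $\nu$, and a smooth function $\varphi$ supported within distance $\varepsilon$ of $x_0$. Transport $\varphi$ along the chain by setting $\varphi_0=\varphi$, $\varphi_i=\varphi_{i-1}\circ\sigma_{j_i}$ and
$$u_j=\sum_{i:\,j_i=j}(-1)^{i-1}(\varphi_{i-1}+\varphi_i).$$
Then $u_j$ is $\sigma_j$-invariant and supported in $S_j^\varepsilon$. By telescoping and (2.1),
$$\sum_ju_j=\varphi-\varphi(\cdot+2\,\nu\cdot c),\qquad \Big(\int u_j\Big)_j=2\nu\int\varphi.\tag{2.3}$$

(a) Let $\eta=\varepsilon/(2p)$, and partition $\bigcup_jS_j$ into $L$ cells of diameter at most $\eta$. Call an even chain a *return* if its two ends lie in the same cell.

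Suppose that the balances of the returns are bounded by $B$. In any chain, take the last even $i$ for which $x_i$ lies in the cell of $x_0$. Then make one more step and repeat the operation on the remaining chain. Each pair (cell, parity of the index) is used at most once. Hence $\|\nu\|\le2L(B+1)$, contrary to $M=\infty$.

So the returns to some cell $A$ have infinitely many balances. All of them satisfy $|2\,\nu\cdot c|\le\eta$ by (2.1). The map $\nu\mapsto\nu\cdot c$ is not injective on their real span, for otherwise these integer vectors would be bounded. Choose among them a basis $\nu^{(1)},\dots,\nu^{(q)}$ of the span, with $q\le p$, and put $v_l=2\,\nu^{(l)}\cdot c$. There are real numbers $a_l$ such that
$$\sum_la_lv_l=0,\qquad\sum_la_l\nu^{(l)}\ne0.$$

Let $\phi$ be a smooth probability density supported within $\eta$ of a point of $A$, and let $U_l$ be the uniform law on the segment $[-v_l,0]$. Define $\varphi^{(l)}$ as the convolution of $a_l\phi$ with all the $U_k$, $k\ne l$. Its support is within $(q+1)\eta\le\varepsilon$ of every point of $A$, and
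$$\varphi^{(l)}(\cdot+v_l)-\varphi^{(l)}=a_lv_l\cdot\nabla(\phi*U_1*\dots*U_q).$$
The right sides sum to zero. Transport each $\varphi^{(l)}$ along the $l$th return and add the results. By (2.3) this gives a null relation of mass $2\sum_la_l\nu^{(l)}\ne0$.

(b) By (a) we may assume $M<\infty$. A long reduced chain then has two equal partial balances. Taking two such indices as close as possible gives a reduced chain of balance zero and even length $m\ge4$, with distinct partial balances $\nu^0,\dots,\nu^{m-1}$.

The maps $\gamma_{\nu^i}$, $0\le i<m$, are distinct. Otherwise some even subchain of nonzero balance would be closed, and repeating it would give $M=\infty$. Two distinct maps of the form (2.1) agree at one point at most. So some $y$ within $\varepsilon/2$ of $x_0$ has $m$ distinct images $\gamma_{\nu^i}(y)$.

Take $\varphi\ne0$ supported so near $y$ that $\varphi_0,\dots,\varphi_{m-1}$ have disjoint supports. By (2.3), $u$ is a null relation. Since $j_2\ne j_1$, we have $u_{j_1}=\varphi_1$ on the support of $\varphi_1$, so $u\ne0$. □

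Fix the centers and positive numbers $r_j$, and let $S(t)$ consist of the closed balls $B(c_j,tr_j)$. With $\sup\emptyset=0$, put
$$t_M=\sup\{t>0:M(S(t))<\infty\},\qquad t_N=\sup\{t>0:N(S(t))<\infty\}.$$

**Corollary 2.4.** *For $t<t_M$, the weights are identifiable in $\mathcal H(S(t))$ and estimable at the uniform rate $n^{-1/2}$. For $t>t_M$, every mixture whose components $H_j$ have positive continuous densities in the open balls has a continuum of representations in $\mathcal H(S(t))$, with different weights. The same statements hold for the distribution functions of the components, with $t_N$ in place of $t_M$.*

*Proof.* Both indices are nondecreasing in $t$. Below the threshold, apply Theorem 2.2. Above it, apply Theorem 2.3 to $S(t')$, with $t'$ strictly between the threshold and $t$. For small $\varepsilon$ the relation $u$ has compact support in the open balls. It can thus be added to the densities with any sufficiently small coefficient. □

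**Remark 3.** For two distinct centers, a reduced chain moves by $\pm2(c_2-c_1)$, with a fixed sign, every two steps. Both thresholds are then infinite. For $p\ge3$, $t_N$ is finite because $(\sigma_3\sigma_2\sigma_1)^2$ is the identity. For affinely independent centers, (2.1) bounds the balances and $t_M=\infty$. So the thresholds may differ when $d\ge2$.

### 2.3. The exact criterion on the line

Let $d=1$ and $I_j=[c_j-r_j,c_j+r_j]$ with $r_j>0$. For $0<\varepsilon<\min_jr_j$, let $I^{-\varepsilon}$ be the configuration with radii $r_j-\varepsilon$. The Lebesgue measure of a set $A$ is written $|A|$.

**Lemma 2.5.** *If $I$ carries a nonzero bounded null relation $u$, it carries a bounded null relation with nonzero mass. The latter can be taken $C^\infty$ if $u$ is.*

*Proof.* Suppose that $u$ has mass zero. By symmetry $\int(x-c_j)u_j=0$ as well, so $U_j(x)=\frac12\int|x-y|u_j(y)\,dy$ vanishes outside $I_j$. The $U_j$ form a bounded null relation with $U_j''=u_j$, which is smooth if $u$ is. Repeat the construction as long as the mass is zero. If it never stops, integration by parts shows that all even moments of $u_j$ about $c_j$ vanish. The odd moments vanish by symmetry, so $u=0$. □

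With Theorem 2.3 and Remark 1, this shows that $t_M=t_N$ on the line.

Let $\Gamma$ be the graph on $\mathbb R$ with an edge labelled $j$ between $x$ and $\sigma_jx$ whenever $|x-c_j|<r_j$. The inequality is strict, and each center carries a loop. The connected component $\mathcal C(x)$ is called the *cluster* of $x$. Put
$$\kappa(x)=1-1/\#\mathcal C(x),$$
so that $\kappa=1$ on infinite clusters. Given Borel sets $A_j=\sigma_jA_j\subset I_j$, define $\kappa_A$ in the same way, keeping only the edges labelled $j$ that lie in $A_j$.

**Lemma 2.6.** *Suppose that $N(I^{-\varepsilon})<\infty$ for every $\varepsilon$. Then $\Gamma$ has no cycles other than loops, and*
$$\int\kappa_A=\tfrac12\sum_j|A_j|.\tag{2.4}$$

*Proof.* At most one edge of each label meets a given vertex. A cycle of length at least two lies in some $I^{-\varepsilon}$, and running around it gives reduced chains of every length. This proves the first assertion.

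Suppose that $A_j\subset I_j^{-\varepsilon}$. The clusters of the restricted graph are then finite, since paths are reduced chains and degrees are at most $p$. All but finitely many have no loop and are trees. On such a cluster, $\kappa_A$ is the average of half the degree.

Averaging over clusters preserves Lebesgue integrals. Indeed, the relation of being in the same cluster is a countable disjoint union of graphs of partial isometries, and one can change variables on each of them. The degree is $\sum_j1_{A_j}$, which gives (2.4). The general case follows by monotone convergence from the sets $A_j\cap I_j^{-\varepsilon}$. □

The following condition holds for Lebesgue almost every configuration.

**A1:** The $2p$ endpoints, or equivalently $c_1,\dots,c_p,r_1,\dots,r_p$, are linearly independent over $\mathbb Q$.

**Theorem 2.7.** *Under A1, either $N(I)<\infty$, or some $I^{-\varepsilon}$ carries a $C^\infty$ null relation with nonzero mass. Consequently the following are equivalent:*

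*(i) $N(I)<\infty$;*

*(ii) the components are identifiable in $\mathcal H(I)$;*

*(iii) the weights are identifiable in $\mathcal H(I)$;*

*(iv) $\mathcal R_n(I)=O(n^{-1/2})$.*

*Proof.* If $N(I^{-2\varepsilon})=\infty$ for some $\varepsilon$, Theorem 2.3 and Lemma 2.5 give the relation. Assume therefore that $N(I^{-\varepsilon})<\infty$ for every $\varepsilon$. We prove that $N(I)<\infty$.

Let $Z$ be the union of the finite clusters that contain a center or an endpoint; it is a finite set. For each $m$ the set $\{\#\mathcal C>m\}$ is open, because finitely many paths from $x$ to distinct vertices persist when $x$ moves slightly. If $x\notin Z$ and $\mathcal C(x)$ is finite, this cluster is a tree containing no endpoint, so nearby points have isomorphic clusters.

Thus $\{\#\mathcal C\le m\}$ is both open and closed in $\mathbb R\setminus Z$. It follows that $\kappa$ is a rational constant on each interval of $\mathbb R\setminus Z$, and is zero on the unbounded ones. By (2.4),
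$$r_1+\dots+r_p=\int\kappa\ \in\ \operatorname{span}_{\mathbb Q}Z.\tag{2.5}$$

Let $\Lambda$ be the rational span of the centers. The cluster of a center lies in $\Lambda$, and the cluster of an endpoint of $I_k$ lies in $\pm r_k+\Lambda$. By A1 and (2.5), each $I_k$ must have an endpoint $z_k$ whose cluster $\mathcal C_k$ is finite. By A1 again, $\mathcal C_k$ contains no center and no endpoint of another interval.

Nor does $\mathcal C_k$ contain $\sigma_kz_k$. Otherwise, the path from $z_k$ to $\sigma_kz_k$ followed by the letter $k$ would be a closed chain of $I$. All its repetitions are reduced, since no edge of $\Gamma$ at these two points has label $k$. The composition of its reflections is a map $x\mapsto\pm x+v$ with $v\in\Lambda$. This map fixes $z_k\notin\Lambda$, so it is the identity. Moving $z_k$ slightly into $I_k$ would then give arbitrarily long reduced chains in some $I^{-\varepsilon}$, a contradiction.

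Hence $\mathcal C_k$ is a finite tree in which the root $z_k$ is the only endpoint of an interval. Let $L=\max_k\#\mathcal C_k$, take $\varepsilon$ small, and let $x\in I_k$ be within $\varepsilon$ of $z_k$. A reduced chain of $I$ that starts at $x$ with a letter other than $k$ follows a copy of $\mathcal C_k$ away from the root. It therefore has fewer than $L$ steps.

A step of $I$ that is not a step of $I^{-\varepsilon}$ has some letter $k$ and one end within $\varepsilon$ of $z_k$. Reading a reduced chain forwards or backwards from that end shows that such a step is among its first $L$ or last $L$ steps. Therefore
$$N(I)\le N(I^{-\varepsilon})+2L<\infty.$$

Finally, (i) implies (ii) and (iv) by Theorem 2.2, and each of these implies (iii). If (i) fails, adding a small multiple of the null relation to uniform components contradicts (iii). □

**Remark 4.** If $N(I)<\infty$, then $\kappa<1$ and (2.4) gives $\sum_j|I_j|<2|\bigcup_jI_j|$. Under A1, identifiability thus requires that a point be covered on average by fewer than two supports.

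**Remark 5.** Let $c_1<c_2<c_3$ and $\rho=c_3-c_1$, with $(c_2-c_1)/\rho$ irrational. For a common radius $r$, the threshold is $\rho$. Indeed, by Remark 4, $N<\infty$ forces $6r<2(2r+\rho)$, that is $r<\rho$. Conversely, let $u$ be a null relation with $r<\rho$, and put $v_j(t)=\int\cos(t(x-c_j))u_j(x)\,dx$. From $\sum_je^{itc_j}v_j(t)=0$ we get
$$v_2(t)\sin((c_2-c_1)t)+v_3(t)\sin(\rho t)=0.$$
So $v_2(k\pi/\rho)=0$ for all integers $k\ne0$, and $u_2$ is constant on $[c_2-\rho,c_2+\rho]$. It vanishes near the ends, so $u_2=0$, then $u_3=0$ and $u_1=0$. Theorem 2.3 gives $N<\infty$ for every $r<\rho$. For $r\ge\rho/2$, the middle component is nowhere observed alone.

The next example shows that A1 cannot be dropped from Theorem 2.7. Apart from that theorem, no general criterion of identifiability is claimed exactly at a threshold.

**Proposition 2.8.** *Let $\alpha\in]0,1[$ solve $\alpha+\alpha^2+\alpha^3=1$, and let $I_j=[0,\alpha^j]$ for $j=0,1,2,3$. The absolutely continuous mixtures of $\mathcal H(I)$ are identifiable. However $M(I)=N(I)=\infty$, and $n^{1/2}$ times the minimax risk for their weights tends to infinity.*

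*Proof.* Extend the notation $I_k=[0,\alpha^k]$, $\sigma_k(x)=\alpha^k-x$ to all $k$. In a null relation $(u_0,\dots,u_3)$, the function $u_0$ vanishes beyond $\alpha$, hence outside $[1-\alpha,\alpha]$. Since $2\alpha-1=\alpha^4$, the function $u_4=-u_0\circ\sigma_1$ is symmetric on $I_4$. Then
$$(u_1+u_0+u_0\circ\sigma_1,\ u_2,\ u_3,\ u_4)$$
is a null relation on $(I_1,\dots,I_4)$, a rescaled copy of $I$. Iteration produces functions $u_k$, supported and symmetric on $I_k$, with
$$u_{k+3}=(u_k+u_{k+1}+u_{k+2})\circ\sigma_k,\qquad k\ge1.\tag{2.6}$$

Suppose first that the relation is carried by $I^{-\varepsilon}$. By (2.6), symmetry and induction, each $u_k$ vanishes below $\varepsilon$ and above $\alpha^k-\varepsilon$. So $u_k=0$ for large $k$, and (2.6) read backwards gives $u=0$. By Theorem 2.3, $N(I^{-\varepsilon})<\infty$ for every $\varepsilon$, and Lemma 2.6 applies.

For an arbitrary null relation, put $A_j=\{u_j\ne0\}$ and $A=\bigcup_jA_j$. Almost every point of $A$ lies in at least two $A_j$, while (2.4) gives $\sum_j|A_j|\le2|A|$. So almost every point of $A$ lies in exactly two of them. In particular, the signs of the $u_j$ form a null relation. By Lemma 2.5, identifiability will follow if every bounded relation has mass zero.

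Let $u$ be bounded. The property just proved, applied to each rescaled relation, gives
$$|u_k+u_{k+1}+u_{k+2}|\le\max(|u_k|,|u_{k+1}|,|u_{k+2}|)\quad\text{a.e.}$$
The $u_k$ are thus uniformly bounded, and $m_k=\int u_k=O(\alpha^k)$. But $m_{k+3}=m_k+m_{k+1}+m_{k+2}$, and the characteristic roots of this recurrence have moduli $\alpha^{-1},\alpha^{1/2},\alpha^{1/2}$, all larger than $\alpha$. Hence all the masses vanish.

Lastly, (2.4) gives $\int\kappa=1$, so almost every point of $[0,1]$ has an infinite cluster. By (2.1), $M(I^{-\varepsilon})\to\infty$ as $\varepsilon\to0$. Convolve the pairs $H^\pm$ of Theorem 2.2(b) on $I^{-\varepsilon}$ with the uniform law on $[-\varepsilon,\varepsilon]$. This gives absolutely continuous elements of $\mathcal H(I)$ with the same weights, and it does not increase the distance between the laws of the samples. The assertion on the risk follows. □

## 3. Mixture models with unknown supports

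### 3.1. Concave densities on the line

Let $\mathcal F$ be the family of densities $f$ that vanish outside some interval $[a,b]$, are symmetric and $C^2$ on $[a,b]$, and satisfy $(f(a),f'(a))\ne(0,0)$. It contains every symmetric density that is concave and $C^2$ on its support.

Consider $g=\sum_{j=1}^ph_j$, where $h_j=\lambda_jf_j$, $\lambda_j>0$, and $f_j\in\mathcal F$ has interval $I_j=[a_j,b_j]$. Neither $p$ nor the intervals are known. Assume that

**A′1:** The $2p$ endpoints are distinct, and the $p$ vectors $(h_j(a_j),h_j'(a_j))$ are distinct.

For given shapes, the second requirement excludes only weights lying in finitely many hyperplanes.

**Theorem 3.1.** *Assume A′1.*

*(a) If $N(I)<\infty$, then $g$ has a unique representation, up to order, as a mixture of at most $p$ densities of $\mathcal F$. There are estimators depending only on the sample such that $\mathbb P(\widehat p=p)\to1$ and, after relabelling,*
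$$\|\widehat h_j-h_j\|_{L_1}=O_P(n^{-2/5}),\qquad \sup_t|\widehat H_j(t)-H_j(t)|=O_P(n^{-2/5}).$$
*If every $f_j(a_j)$ is positive, the second rate, and hence the rate for the weights, is $n^{-1/2}$.*

*(b) If $N(I)=\infty$, A1 holds and each $f_j$ is positive on $]a_j,b_j[$, then $g$ has a continuum of representations in $\mathcal F$ with the same supports and different weights. Their components can be taken concave if each $f_j''$ is negative on $]a_j,b_j[$.*

*Proof.* Part (b) follows by adding small multiples of the relation of Theorem 2.7.

For (a), let $[g]$ and $[g']$ denote the jumps of $g$ and $g'$. At either endpoint of $I_j$,
$$(|[g]|,[g'])=(h_j(a_j),h_j'(a_j))\ne(0,0).\tag{3.1}$$
A representation with at most $p$ components must use each of these $2p$ singular points exactly once as an endpoint. By (3.1) and A′1 it must pair them in the same way. Theorem 2.2(c) then gives uniqueness.

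*Detection of the endpoints.* We use the usual comparison of one-sided fits. Let $\omega=n^{-1/5}$ and $J_k=[k\omega,(k+1)\omega[$. Let $\ell_k$ be the affine function on $\mathbb R$ such that $\int_{J_k}q\ell_k=\widehat P_n(q1_{J_k})$ for all affine $q$.

If the interior of $J_k$ contains no endpoint, let $E_k$ be the largest absolute difference, on $|x-k\omega|\le4\omega$, between $\ell_k$ and the tangent to $g$ at the midpoint of $J_k$. The bias is $O(\omega^2)$ and the standard deviation is $O((n\omega)^{-1/2})=O(\omega^2)$. So $\mathbb EE_k=O(\omega^2)$ uniformly in $k$. Only $O(1/\omega)$ cells meet the support of $g$, and Bernstein's inequality gives $\max_kE_k=O_P(\omega^2\log n)$.

Mark the index $k$ if $\sup_{J_k}|\ell_{k+1}-\ell_{k-1}|>\omega^{3/2}$. If $J_{k-1}\cup J_k\cup J_{k+1}$ contains no endpoint, this supremum is $O_P(\omega^2\log n)$, uniformly in $k$. If $J_k$ contains an endpoint $z$, then on $J_k$ the difference equals
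$$[g](z)+[g'](z)(x-z)+O_P(\omega^2),\tag{3.2}$$
and by (3.1) its supremum is at least of order $\omega$.

Group together the marked indices that differ by at most two. With probability tending to one, there is exactly one group for each endpoint, consisting of the index of its cell and possibly its neighbors. Let $\widehat p$ be the integer part of half the number of groups. The estimators below are defined arbitrarily on exceptional events, whose probability tends to zero.

*Location and pairing.* Let $k$ be the first index in the group of $z$. It takes one of two nonrandom values, and $z$ belongs to the closure $W$ of $J_k\cup J_{k+1}$. On $W$, the functions $\ell_{k-1}$ and $\ell_{k+2}$ are within $O_P(\omega^2)$ of the left and right tangents to $g$ at $z$. Hence $D=\ell_{k+2}-\ell_{k-1}$ satisfies (3.2) on $W$, and $(|D(k\omega)|,D')$ is consistent for (3.1). Pair the groups so as to minimize the sum of the distances between these vectors. By A′1 the pairing is correct with probability tending to one.

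For $y\in W$, let $g_y$ equal $\ell_{k-1}$ to the left of $y$ and $\ell_{k+2}$ to its right. With probability tending to one, $|D(k\omega)|\le\omega^{1/2}$ if and only if $[g](z)=0$.

If this inequality holds, let $\widehat z$ be the point of $W$ nearest to the zero of $D$. Since $[g'](z)\ne0$, we get $\widehat z-z=O_P(\omega^2)$.

Otherwise, let $\widehat z$ minimize $|\int_Wg_y-\widehat P_n(W)|$ over $y\in W$. At $y=z$ this quantity is $O_P(\omega^3+(\omega/n)^{1/2})=O_P(\omega^3)$. The derivative of $\int_Wg_y$ is $-D(y)$, which stays away from zero. So $\widehat z-z=O_P(\omega^3)$.

Let $\widehat g$ equal $g_{\widehat z}$ on each window $W$, and $\ell_k$ on every other cell $J_k$. The preceding bounds give $\|\widehat g-g\|_{L_1}=O_P(\omega^2)$.

*Inversion.* Let $\widehat I$ be the estimated configuration and $\Delta=\max|\widehat z-z|$. By Lemma 2.1, $N(\widehat I)\le N=N(I)$ with probability tending to one. Using the operators of $\widehat I$, set
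$$\widehat h_j=\widehat T_j\widehat g,\qquad\widehat H_j(t)=\widehat P_n(\widehat R_j1_{]-\infty,t]}).$$
Let $\widetilde h_j$ be the density of the image of $H_j$ under the increasing affine map from $I_j$ onto $\widehat I_j$, and let $\widetilde g=\sum_j\widetilde h_j$. Since $h_j$ has bounded variation, $\|\widetilde h_j-h_j\|_{L_1}=O(\Delta)$. By Theorem 2.2(c), $\widetilde h_j=\widehat T_j\widetilde g$. Therefore
$$\|\widehat h_j-h_j\|_{L_1}\le p^N\|\widehat g-\widetilde g\|_{L_1}+O(\Delta)=O_P(\omega^2).$$
The function $\widehat R_j1_{]-\infty,t]}$ is a signed sum of at most $p^N$ indicators of intervals. The same comparison gives
$$\sup_t|\widehat H_j(t)-H_j(t)|\le p^N\sup_{J\text{ interval}}|\widehat P_n(J)-P(J)|+O(\Delta)=O_P(n^{-1/2}+\Delta).$$
Here $\Delta=O_P(n^{-2/5})$ in general, and $\Delta=O_P(n^{-3/5})$ if $g$ jumps at every endpoint. □

For $p=2$ and distinct centers, $N(I)$ is always finite by Remark 3. The learning sample of [16] is thus unnecessary for $C^2$ concave components satisfying A′1. In the same class, rejecting when $\widehat p>1$ is a consistent test of homogeneity.

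### 3.2. Unknown centers and unbounded supports

Now $d$ is arbitrary, $p\ge2$, and the components need not have densities. Let $\rho(c)$ be the threshold $t_M$ for balls of common radius $t$ centered at $c_1,\dots,c_p$. Let $\Theta$ be a nonempty compact set of $p$-tuples of distinct points, and put $\rho=\inf_\Theta\rho(c)\in]0,\infty]$. Fix $0<\lambda_*<1/p$ and assume that

**A′2:** Each $H_j$ is symmetric about $c_j$, with $c\in\Theta$ and $\lambda_j\ge\lambda_*$.

The tails are measured by $\overline H(t)=\sum_jH_j\{|x-c_j|>t\}$. The loss $\mathcal L$ is the minimum of $\|\widehat c-c\|+\|\widehat\lambda-\lambda\|$ over relabellings. For a fixed $A\ge1$, let $\mathcal H_\tau$ be the set of mixtures satisfying A′2 and $\overline H(t)\le Ae^{-t^2/2\tau^2}$ for all $t\ge0$.

**Theorem 3.2.** *Let $0<r<\rho$.*

*(a) There are positive constants $K,\eta$ and estimators $(\widehat c,\widehat\lambda)$, depending only on $\Theta,\lambda_*,r$, such that*
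$$\mathbb E\mathcal L\le K\{n^{-1/2}+\overline H(r)\}$$
*for all $n$ and all mixtures satisfying A′2 and $\overline H(\eta)\le\eta$.*

*(b) If $\rho<r'<\infty$, there are positive constants $K,\tau_0$ such that, for all $n$ and $0<\tau\le\tau_0$,*
$$K^{-1}\big\{n^{-1/2}+e^{-r'^2/2\tau^2}\big\}\le\inf_{\widehat c,\widehat\lambda}\ \sup_{\mathcal H_\tau}\mathbb E\mathcal L\le K\big\{n^{-1/2}+e^{-r^2/2\tau^2}\big\}.$$

*Proof.* (a) *Estimating functions.* Fix $c^0\in\Theta$. Choose $r_1\in]r,\rho[$ different from the countably many numbers $|\gamma(c_j^0)-c_k^0|$, where $\gamma$ is a composition of reflections about these centers. Let $\psi$ be the function of Theorem 2.2 for the balls $B(c_j^0,r_1)$.

This function vanishes outside the balls and is determined by finitely many words. By the choice of $r_1$, the admissibility of each word is constant near $c_j^0$. So $\psi$ is constant there, and equal to $e_j$ by (2.2). After convolution with an even smooth kernel of small support, $\psi$ is smooth, compactly supported and still equal to $e_j$ near $c_j^0$. It still satisfies (2.2) on $B(c_j^0,r_2)$, for some $r_2>r$.

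Define
$$\chi_k(y)=\sin^2\Big(\frac\pi2\psi_k(y)\Big)\Big(y-\sum_l\psi_l(y)c_l^0\Big),\qquad\Phi_c(y)=y+\sum_l\psi_l(y)(c_l-c_l^0).$$
On $B(c_j^0,r_2)$, the reflection about $c_j^0$ preserves the first factor of $\chi_k$ and changes the sign of the second. On the same ball, (2.2) gives
$$\Phi_c(2c_j^0-y)=2c_j-\Phi_c(y).$$

Let $V=\{c:\|c-c^0\|\le\varepsilon\}$, with $\varepsilon=\varepsilon(c^0)$ small. For $c\in V$, the map $\Phi_c-\mathrm{id}$ is uniformly $O(\varepsilon)$ and has Lipschitz constant at most $1/2$. So $\Phi_c$ is invertible, and $\Phi_c^{-1}(x)$ is Lipschitz in $c$, uniformly in $x$. The functions $\psi^c=\psi\circ\Phi_c^{-1}$ and $\chi^c=\chi\circ\Phi_c^{-1}$ are thus uniformly bounded, and Lipschitz in $c$ with some constant $K_0$.

For small $\varepsilon$, $\Phi_c^{-1}$ maps $B(c_j,r)$ into $B(c_j^0,r_2)$. Hence
$$\psi^c(x)+\psi^c(2c_j-x)=2e_j,\qquad\chi^c(x)+\chi^c(2c_j-x)=0,\qquad|x-c_j|\le r.$$
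If the true vector of centers $c$ lies in $V$, it follows that
$$\mathbb E\|\widehat P_n\psi^c-\lambda\|+\mathbb E\|\widehat P_n\chi^c\|\le K\{n^{-1/2}+\overline H(r)\}.\tag{3.3}$$

*Local estimators.* Take $\varepsilon$ so small that $\psi=e_j$ on $B(c_j^0,3\varepsilon)$. The balls $B_j=B(c_j^0,2\varepsilon)$ are then disjoint, and $\chi_k^c(x)=1_{\{j=k\}}(x-c_j)$ for $x\in B_j$ and $c\in V$. Therefore, for $c,c'\in V$,
$$\|\widehat P_n\chi^c-\widehat P_n\chi^{c'}\|\ge\Big\{\min_j\widehat P_n(B_j)-K_0\widehat P_n\Big(\mathbb R^d\setminus\bigcup_jB_j\Big)\Big\}\|c-c'\|.$$
Suppose that the true $c$ lies in $V$ and that $\overline H(\eta)\le\eta\le\varepsilon$. Then $P(B_j)\ge\lambda_*-\eta$, and the complement of the balls has probability at most $\eta$. For small $\eta$, Chebyshev's inequality shows that the factor in braces exceeds $\lambda_*/2$ outside an event of probability $O(1/n)$.

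Let $\widehat c$ minimize $\|\widehat P_n\chi^{c'}\|$ over $c'\in V$, and put $\widehat\lambda=\widehat P_n\psi^{\widehat c}$. Outside that event,
$$\|\widehat c-c\|\le4\lambda_*^{-1}\|\widehat P_n\chi^c\|,\qquad\|\widehat\lambda-\widehat P_n\psi^c\|\le K_0\|\widehat c-c\|.$$
The loss is bounded, so (3.3) gives the required risk bound whenever $c\in V$.

*Choice of the neighborhood.* Cover $\Theta$ by finitely many sets $\{\|c-c^0\|<\varepsilon(c^0)/4\}$. Select the first $c^0$ in this list for which $\widehat P_n(B(c_j^0,\varepsilon(c^0)/2))\ge\lambda_*/2$ for all $j$, or the first of the list if there is none. Decrease $\eta$ so that it is at most $\lambda_*/4$ and at most each $\varepsilon(c^0)/4$.

If the set attached to $c^0$ contains $c$, each of these balls has probability at least $3\lambda_*/4$. If no true center is within $\varepsilon(c^0)$ of $c_j^0$, the $j$th ball has probability at most $\lambda_*/4$. So, with probability $1-O(1/n)$, the selected neighborhood $V$ contains a relabelling of $c$. The risk is at most $O(1/n)$ plus the sum of the local risks over the finitely many such neighborhoods. This proves (a).

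(b) For small $\tau$, every element of $\mathcal H_\tau$ satisfies $\overline H(\eta)\le\eta$, and (a) gives the upper bound.

For the lower bound, choose $c\in\Theta$ with $\rho(c)<r'$. Theorem 2.3 gives a null relation $u$ on the balls $B(c_j,r')$ with nonzero mass. Normalize it by $\sum_j\|u_j\|_{L_1}=1$. With $s=(1/p-\lambda_*)e^{-r'^2/2\tau^2}$, put
$$H_j^\pm=\big(1/p-s\|u_j\|_{L_1}\big)\delta_{c_j}+s(|u_j|\pm u_j)\,dx .$$
The weights are $1/p\pm s\int u_j\ge\lambda_*$. The tail $\overline H{}^\pm(t)$ is at most $s$, and it vanishes for $t\ge r'$. So both mixtures belong to $\mathcal H_\tau$. They have the same law $P$, while their parameters differ by at least a fixed multiple of $s$ under every relabelling. This gives the exponential term.

The term $n^{-1/2}$ is the usual lower bound in the multinomial submodel $H_j=\lambda_j\delta_{c_j}$. □

For the three centers of Remark 5, Lemma 2.1 shows that $\rho$ tends to $c_3-c_1$ as $\Theta$ shrinks to $c$. By comparison, assigning each observation to the nearest center has a worst-case bias of order $e^{-b^2/2\tau^2}$, where $b\le(c_3-c_1)/4$ is half the smallest spacing. In this limit the optimal exponent is at least sixteen times that of classification.

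## References

[1] B. Aragam, C. Dan, E.P. Xing and P. Ravikumar, Identifiability of nonparametric mixture models and Bayes optimal clustering. *Ann. Statist.* 48 (2020) 2277–2302.

[2] B. Aragam and R. Yang, Uniform consistency in nonparametric mixture models. *Ann. Statist.* 51 (2023) 362–390.

[3] P. Arnoux and G. Rauzy, Représentation géométrique de suites de complexité $2n+1$. *Bull. Soc. Math. France* 119 (1991) 199–215.

[4] L. Bordes, C. Delmas and P. Vandekerkhove, Semiparametric estimation of a two-component mixture model where one component is known. *Scand. J. Statist.* 33 (2006) 733–752.

[5] L. Bordes, S. Mottelet and P. Vandekerkhove, Semiparametric estimation of a two-component mixture model. *Ann. Statist.* 34 (2006) 1204–1232.

[6] C. Butucea and P. Vandekerkhove, Semiparametric mixtures of symmetric distributions. *Scand. J. Statist.* 41 (2014) 227–239.

[7] C. de Boor, K. Höllig and S. Riemenschneider, *Box Splines*. Springer, New York (1993).

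[8] I. Dynnikov, The geometry of stability regions in Novikov's problem on the semiclassical motion of an electron. *Russian Math. Surveys* 54 (1999) 21–59.

[9] I. Dynnikov, P. Hubert and A. Skripchenko, Dynamical systems around the Rauzy gasket and their ergodic properties. arXiv:2011.15043.

[10] D. Gaboriau and G. Levitt, The rank of actions on $\mathbb R$-trees. *Ann. Sci. École Norm. Sup.* 28 (1995) 549–570.

[11] D. Gaboriau, G. Levitt and F. Paulin, Pseudogroups of isometries of $\mathbb R$ and Rips' theorem on free actions on $\mathbb R$-trees. *Israel J. Math.* 87 (1994) 403–428.

[12] W.H. Gottschalk and G.A. Hedlund, *Topological Dynamics*. Amer. Math. Soc., Providence (1955).

[13] D.R. Hunter, S. Wang and T.P. Hettmansperger, Inference for mixtures of symmetric distributions. *Ann. Statist.* 35 (2007) 224–251.

[14] G. Levitt, La dynamique des pseudogroupes de rotations. *Invent. Math.* 113 (1993) 633–670.

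[15] D.E. Marshall and A.G. O'Farrell, Approximation by a sum of two algebras. The lightning bolt principle. *J. Funct. Anal.* 52 (1983) 353–368.

[16] O. Pons, Estimation and tests in finite mixture models of nonparametric densities. *ESAIM: PS* 13 (2009) 276–282.

[17] A.B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, New York (2009).

[18] A.W. van der Vaart and J.A. Wellner, *Weak Convergence and Empirical Processes*. Springer, New York (1996).
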